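# Fully Polynomial Approximation of Core Shapes for Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how well one can approximate the *Tucker packing problem*, which chooses the core shape of a size-constrained Tucker decomposition from the higher-order singular values. Ghadiri, Fahrbach, Fu, and Mirrokni (2023) gave a $(1-\varepsilon)$-approximation in time $m^{O(1/\varepsilon)}$, where $m$ is the sum of the $N$ dimensions, and asked whether there is a fully polynomial-time approximation scheme (FPTAS). We give a deterministic FPTAS that runs in nearly linear time $\widetilde O(m/\varepsilon^4+N/\varepsilon^6)$ and never exceeds the budget. We also show that the answer changes when the dimensions are written in binary and zero singular values are omitted. In that encoding there is no FPTAS unless P = NP, but there is a scheme with running time $2^{O(1/\sqrt{\varepsilon})}$ times a fixed polynomial. Finally, we obtain both kinds of scheme for *tree tensor networks* of arbitrary degree.

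## 1 Introduction

Tensor decompositions compress multiway data by replacing one large array with several small ones. A Tucker decomposition of an $I_1\times\dots\times I_N$ tensor stores a core of shape $\mathbf r=(R_1,\dots,R_N)$ and one factor matrix per mode, for a total of $\prod_n R_n+\sum_n I_nR_n$ parameters. Standard solvers take $\mathbf r$ as input, so a user with a memory limit must first decide how to divide it among the modes.

Ghadiri et al. (2023) turned this decision into the Tucker packing problem: retain as much squared singular value mass as the budget allows. They proved that it is NP-hard and gave a polynomial-time approximation scheme (PTAS). Their scheme calls a solver for 2-dimensional knapsack with a matroid constraint, and that problem has no FPTAS unless P = NP. We study the question they left open:

> *Can a $(1-\varepsilon)$-optimal Tucker packing be found in time polynomial in both the input size and $1/\varepsilon$?*

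The question has two readings. In the *explicit* encoding, all $m=\sum_n I_n$ singular values are listed. This is the encoding in which their PTAS runs in polynomial time. In the *compact* encoding, the dimensions are written in binary and trailing zeros may be omitted. This is the encoding used in their hardness proof. We answer the question for both.

### 1.1 Our contributions and techniques

1. **A nearly linear-time FPTAS.** For explicit inputs, we reduce the running time from $m^{O(1/\varepsilon)}$ to $\widetilde O(m/\varepsilon^4+N/\varepsilon^6)$ (Theorem 4.4). Following Ghadiri et al., we treat small and large shapes separately, and shrink a large shape to create slack. We measure a shape by its *total excess* $\sum_n(R_n-1)$ instead of its largest rank. Shapes of small excess have few possible factor costs. Shapes of large excess have enough slack to allow multiplicative rounding of the *logarithm* of the core size.

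2. **A multiplicative reconstruction guarantee.** A simpler, slower FPTAS also minimizes the discarded singular value mass. It finds a feasible shape whose squared reconstruction error is within a factor $N+\varepsilon$ of the optimum (Theorem 4.2). The previous polynomial-time guarantee had factor $N$ and an additive term $\varepsilon\|\mathcal X\|_F^2$.

3. **The complexity of compact inputs.** These have no FPTAS unless P = NP, even if all values lie in $\{0,1,2\}$ (Theorem 3.4). They do have an efficient PTAS (EPTAS), with running time $2^{O(1/\sqrt\varepsilon)}$ times a fixed polynomial (Theorem 5.4). Under the Exponential Time Hypothesis (ETH), the exponent $1/2$ cannot be lowered below $1/3$. We do not close this last gap. We also prove NP-hardness for explicit inputs (Theorem 3.3).

4. **Arbitrary trees.** Tree tensor network packing has an FPTAS for explicit inputs and an EPTAS for compact inputs (Section 5). The earlier algorithm (Ghadiri et al., 2023, Theorem 5.6) is exponential in the number of nodes.

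### 1.2 Related works

**Core shape constraints.** The closest work is Ghadiri et al. (2023), and we know of no later improvement to their packing algorithms. Hashemizadeh et al. (2020) grow the ranks of a tensor network greedily. The recent TenParse method (2026) allocates ranks by marginal costs and grid search. Fahrbach and Ghadiri (2025) showed that the factor $N$ in the analysis of the higher-order singular value decomposition (HOSVD) is tight. Our results concern the choice of shape and leave that factor unchanged.

**Knapsack problems.** Grandoni et al. (2014) gave a PTAS for matroid independent sets with a constant number of budgets. With one budget there is an EPTAS (Doron-Arad et al., 2023). With two there is none unless W[1] = FPT, even without the matroid (Kulik and Shachnai, 2010). Thus, under that assumption, a faster generic subroutine cannot give our results.

We use several standard tools. These are profit scaling (Ibarra and Kim, 1975; Lawler, 1979), merging along a balanced tree (e.g., Chan, 2018), and approximate Pareto sets (Papadimitriou and Yannakakis, 2000), including those that are exact in one coordinate (Herzel et al., 2021). Our reductions borrow the prime encoding used for Subset Product (Garey and Johnson, 1979), the complementary weights used for 2-dimensional knapsack (Kulik and Shachnai, 2010), and the rank-two padding modes of Ghadiri et al.

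## 2 Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, and let $\log$ denote the binary logarithm. Vectors are compared coordinatewise. Throughout, $0<\varepsilon<1$, and $\widetilde O$ hides factors polylogarithmic in $m/\varepsilon$. Inputs are rational. Running times count arithmetic operations on numbers whose bit lengths are polynomial in the input length and $1/\varepsilon$. Hence our polynomial-time claims also hold in the bit model.

**Tucker decomposition.** For $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ and $\mathbf r\in[I_1]\times\dots\times[I_N]$, let

$$L(\mathcal X,\mathbf r)=\min\big\|\mathcal X-\mathcal G\times_1\mathbf A^{(1)}\times_2\cdots\times_N\mathbf A^{(N)}\big\|_F^2 .$$

The minimum is over $\mathcal G\in\mathbb R^{R_1\times\dots\times R_N}$ and $\mathbf A^{(n)}\in\mathbb R^{I_n\times R_n}$, and $\times_n$ is the mode-$n$ product. Define the core size, extra factor cost, and excess of $\mathbf r$ by

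$$P(\mathbf r)=\prod_n R_n,\qquad F(\mathbf r)=\sum_n I_n(R_n-1),\qquad s(\mathbf r)=\sum_n(R_n-1).$$

The decomposition has $P(\mathbf r)+F(\mathbf r)+m$ parameters. A *partial shape* assigns ranks to a subset of the modes, and its sums and products range over that subset.

## 3 HOSVD Tucker packing

### 3.1 Higher-order singular value decomposition

Let $\sigma^{(n)}_1\ge\dots\ge\sigma^{(n)}_{I_n}$ be the singular values of the mode-$n$ unfolding of $\mathcal X$, padded with zeros if necessary. Their tails control the reconstruction error.

**Theorem 3.1** (De Lathauwer et al., 2000; see Ghadiri et al., 2023, Theorem 3.2). *For every $\mathcal X$ and $\mathbf r$,*

$$L(\mathcal X,\mathbf r)\le\sum_{n=1}^N\sum_{i>R_n}\big(\sigma_i^{(n)}\big)^2\le N\cdot L(\mathcal X,\mathbf r).$$

### 3.2 Tucker packing problem

**Definition 3.2** (Ghadiri et al., 2023). An instance consists of dimensions $I_1,\dots,I_N$, non-increasing sequences $\mathbf a^{(n)}\in\mathbb Q_{\ge0}^{I_n}$, and an integer budget $c\ge m+1$. Let $f_n(R)=\sum_{i\le R}a_i^{(n)}$. The task is to

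$$\text{maximize } f(\mathbf r)=\sum_{n=1}^N f_n(R_n)\quad\text{subject to}\quad \prod_{n=1}^N R_n+\sum_{n=1}^N I_nR_n\le c,\quad R_n\in[I_n].$$

We write $\mathrm{OPT}$ for the optimal value and $\operatorname{tail}(\mathbf r)=\sum_n\sum_{i>R_n}a_i^{(n)}$ for the complementary objective. An *explicit* instance lists every $a_i^{(n)}$. A *compact* instance gives $I_n$ in binary and lists a nonempty prefix of $\mathbf a^{(n)}$, the other entries being zero.

The reduction of Ghadiri et al. uses the integers of an Equipartition instance as dimensions. Since Equipartition has a pseudopolynomial algorithm, that reduction gives hardness only for compact instances. The explicit problem is hard as well.

**Theorem 3.3.** *Explicit Tucker packing is NP-hard.*

For compact instances, a stronger statement holds.

**Theorem 3.4.** *Consider compact Tucker packing with all $a_i^{(n)}\in\{0,1,2\}$, and let $|\mathcal I|$ be the input length. There is no FPTAS unless P = NP. Under ETH, there is no approximation scheme with running time*

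$$2^{o\left(\varepsilon^{-1/3}/\log^{2/3}(1/\varepsilon)\right)}\cdot\operatorname{poly}(|\mathcal I|).$$

Both proofs are in Appendix A. They use strict concavity of the logarithm twice: to force each rank to an endpoint of an interval, and to force the core to have a prescribed size.

## 4 Algorithm

### 4.1 Warm-up: Keeping both costs exact

In an explicit instance, the factor matrices have at most $m^2$ entries. A dynamic program can therefore index its table by the factor cost and store the core size as the value. We state this in a form that also applies to trees.

**Lemma 4.1.** *Suppose we are given $N$ lists of options $(R,y,z)$, with integers $R\ge1$ and $y\ge0$ and a rational $z\ge0$. A selection takes one option from each list, and is feasible if $\prod R+\sum y\le c$. Suppose that a feasible selection exists and that every selection has $\sum y\le Y$. Then maximizing $\sum z$ and minimizing $\sum z$ over feasible selections can be done within factors $1-\varepsilon$ and $1+\varepsilon$, respectively, in time polynomial in the input length, $Y$, and $1/\varepsilon$.*

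*Proof.* Try each listed value of $z$ as a threshold $\lambda$. Delete the options with $z>\lambda$, and put $\hat z=\lfloor Nz/(\varepsilon\lambda)\rfloor$, with $\hat z=0$ if $\lambda=0$. Process the lists in order. For each key $(\sum y,\sum\hat z)$, keep one partial selection of least product. There are at most $(Y+1)(N^2/\varepsilon+1)$ keys. Return the best feasible selection in any of the final tables.

Fix an optimal selection for either objective, of value $Z$. Consider the run in which $\lambda$ is its largest $z$. By induction on the lists, the table contains a partial selection with the same key as the corresponding optimal prefix and no larger product. The resulting full selection is feasible. Its value and $Z$ both lie in

$$\Big[\tfrac{\varepsilon\lambda}{N}\textstyle\sum\hat z,\ \tfrac{\varepsilon\lambda}{N}\sum\hat z+\varepsilon\lambda\Big],$$

so they differ by at most $\varepsilon\lambda\le\varepsilon Z$. ∎

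**Theorem 4.2.** *For explicit instances, both maximizing $f$ and minimizing $\operatorname{tail}$ admit an FPTAS. Given the squared higher-order singular values of $\mathcal X$, one can find in fully polynomial time a feasible $\mathbf r$ with*

$$L(\mathcal X,\mathbf r)\le(N+\varepsilon)\min_{\mathbf r'\text{ feasible}}L(\mathcal X,\mathbf r').$$

*Proof.* Apply Lemma 4.1 with $Y=m^2$. For each $R\in[I_n]$, list $n$ has an option with $y=I_nR$ and either $z=f_n(R)$ or $z=f_n(I_n)-f_n(R)$.

For the last claim, take $a_i^{(n)}=(\sigma_i^{(n)})^2$ and minimize the tail with accuracy $\varepsilon/N$. For every feasible $\mathbf r'$, Theorem 3.1 gives

$$L(\mathcal X,\mathbf r)\le\operatorname{tail}(\mathbf r)\le(1+\varepsilon/N)\operatorname{tail}(\mathbf r')\le(N+\varepsilon)L(\mathcal X,\mathbf r').\qquad∎$$

### 4.2 Nearly linear-time FPTAS for the Tucker packing problem

Nearly linear time requires much smaller tables. We may assume $m\ge2$. Set

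$$K=\lceil3/\varepsilon\rceil,\qquad \mu=\lceil\log m\rceil,\qquad Q=4K^2\mu,\qquad h=\lceil\log N\rceil+1.$$

The next lemma supplies the slack that pays for rounding.

**Lemma 4.3.** *If $s(\mathbf r)\ge K$, then there is a shape $\mathbf r'\le\mathbf r$ with*

$$f(\mathbf r')\ge(1-1/K)f(\mathbf r)\qquad\text{and}\qquad\log P(\mathbf r')\le(1-2/Q)\log P(\mathbf r).$$

*Proof.* Let $k$ be the number of modes with $R_n\ge2$. Then $\log P(\mathbf r)\le k\mu$.

Suppose first that $k\ge K$. Among these modes, take the $\lfloor k/K\rfloor$ with the smallest values $f_n(R_n)$ and reset their ranks to one. This loses at most $f(\mathbf r)/K$. It decreases $\log P$ by at least

$$\lfloor k/K\rfloor\ge\frac{k}{2K}\ge\frac{\log P(\mathbf r)}{2K\mu}\ge\frac2Q\log P(\mathbf r).$$

Now suppose that $k<K$. Write $s=s(\mathbf r)$ and $t=\lfloor s/K\rfloor\ge1$. Order the $s$ pairs $(n,i)$ with $2\le i\le R_n$ by increasing $a_i^{(n)}$, breaking ties by decreasing $i$. Remove the first $t$ pairs. Since each sequence is non-increasing, the pairs removed from mode $n$ form a suffix, say of length $t_n$. Put $R'_n=R_n-t_n$.

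This loses at most $(t/s)f(\mathbf r)\le f(\mathbf r)/K$. We have $R_n\le s+1\le K(t+1)\le2Kt$, so $\log P$ decreases by

$$\sum_n\log\frac{R_n}{R_n-t_n}\ge\sum_n\frac{t_n}{R_n}\ge\frac1{2K}\ge\frac{\log P(\mathbf r)}{2K^2\mu}=\frac2Q\log P(\mathbf r).\qquad∎$$

**Algorithm description.** Let $U_n$ be the largest feasible rank in mode $n$ when all other ranks are one, and let $A=\max_n f_n(U_n)$. Then

$$A\le\mathrm{OPT},\qquad\text{and every feasible shape has } R_n\le U_n\text{ and }f_n(R_n)\le A. \tag{1}$$

If $A=0$, the all-ones shape is optimal, so assume $A>0$.

The first phase handles excess below $K$. It visits the modes in increasing order of dimension, so that the work in step $n$ can be charged to $I_n$.

The second phase handles excess at least $K$. It uses the integer profits and weights

$$q_n(R)=\lfloor NKf_n(R)/A\rfloor,\qquad w(R)=\lceil Q\log R\rceil,$$

extended additively to partial shapes. Since $\log R$ is either zero or at least one,

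$$Q\log P(\mathbf r)\le w(\mathbf r)\le(Q+1)\log P(\mathbf r). \tag{2}$$

Put $\alpha=1+1/(Kh)$ and $\beta=1+1/(Qh)$. The *cell* of a partial shape is the pair $(\lfloor\log_\alpha q\rfloor,\lfloor\log_\beta w\rfloor)$, where a zero argument gives the label $-\infty$. To *trim* a set of partial shapes is to keep one of least $F$ in each occupied cell.

---

**Algorithm 1** `FastTuckerPacking`

**Input:** an explicit instance and an accuracy $\varepsilon$.

1. Sort the modes so that $I_1\le\dots\le I_N$. Compute each $U_n$, and compute $A$.
2. *(Small excess.)* For each $B\in\{A,2A,4A,\dots,2^{\lceil\log K\rceil}A\}$:
   - Put $p_n(R)=\lfloor K^2(f_n(R)-f_n(1))/B\rfloor$, extended additively. Start with a table containing the empty shape.
   - For $n=1,\dots,N$, extend every entry by every $R_n\in[\min(U_n,K)]$. Discard the extensions with $F>KI_n$ or $p>K^2$. For each key $(F,p)$, keep one extension of least $P$.
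   - Record all entries of the final table as candidates.
3. *(Large excess.)* Place the modes at the leaves of a binary tree with at most $h$ levels.
   - At leaf $n$, trim the set of choices $R_n\in[U_n]$.
   - At an internal node, combine every entry of one child with every entry of the other, and trim the result.
   - Record all entries at the root as candidates.
4. Among the candidates with $P+F+m\le c$, return one of largest $f$.

---

**Theorem 4.4** (Main theorem). *For every explicit Tucker packing instance, Algorithm 1 returns a feasible shape $\mathbf r$ with $f(\mathbf r)\ge(1-\varepsilon)\mathrm{OPT}$ in time*

$$\widetilde O\big(m/\varepsilon^4+N/\varepsilon^6\big).$$

*Proof.* Let $\mathbf r^*$ be optimal. It suffices to exhibit a feasible candidate of value at least $(1-3/K)\mathrm{OPT}$.

*Small excess.* Suppose $s(\mathbf r^*)<K$. Let $g=f(\mathbf r^*)-f(\mathbf 1)$, where $\mathbf 1$ is the all-ones shape. Fewer than $K$ ranks exceed one, so $g\le KA$ by (1). Consider the smallest $B$ in step 2 with $B\ge g$. It satisfies $B\le\max(A,2g)\le2\,\mathrm{OPT}$.

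Each $R_n^*$ is at most $\min(U_n,K)$. The restriction of $\mathbf r^*$ to the first $n$ modes has

$$F\le I_n\,s(\mathbf r^*)\le KI_n\qquad\text{and}\qquad p\le K^2g/B\le K^2,$$

so its key is not discarded. By induction on $n$, the table contains an entry with this key and no larger product. We obtain a candidate $\mathbf r$ with $F(\mathbf r)=F(\mathbf r^*)$, $p(\mathbf r)=p(\mathbf r^*)$, and $P(\mathbf r)\le P(\mathbf r^*)$. It is therefore feasible. Modes of rank one incur no rounding error, so

$$f(\mathbf r)-f(\mathbf 1)\ge\frac B{K^2}\,p(\mathbf r^*)\ge g-\frac BK.$$

Hence $f(\mathbf r)\ge(1-2/K)\mathrm{OPT}$.

*Large excess.* Suppose $s(\mathbf r^*)\ge K$, and let $\mathbf r'\le\mathbf r^*$ be given by Lemma 4.3. For a node $v$ of the binary tree, let $\mathbf r'_v$ be the restriction of $\mathbf r'$ to the modes below $v$. We claim that if the subtree at $v$ has $j$ levels, then its table contains an entry $\mathbf x$ with

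$$F(\mathbf x)\le F(\mathbf r'_v),\qquad q(\mathbf x)\ge\alpha^{-j}q(\mathbf r'_v),\qquad w(\mathbf x)\le\beta^jw(\mathbf r'_v).$$

Before trimming, there is an entry satisfying these bounds with $j-1$ in place of $j$. At a leaf, it is $\mathbf r'_v$ itself. At an internal node, it is the combination of the two entries given by induction, since $F$, $q$, and $w$ are additive. The entry kept in the same cell has no larger $F$, and its $q$ and $w$ differ by factors of at most $\alpha$ and $\beta$. This proves the claim.

At the root, we obtain a candidate $\mathbf r$ with

$$F(\mathbf r)\le F(\mathbf r^*),\qquad q(\mathbf r)\ge e^{-1/K}q(\mathbf r'),\qquad w(\mathbf r)\le e^{1/Q}w(\mathbf r').$$

By (2) and Lemma 4.3,

$$\log P(\mathbf r)\le e^{1/Q}(1+1/Q)\log P(\mathbf r')\le e^{2/Q}(1-2/Q)\log P(\mathbf r^*)\le\log P(\mathbf r^*).$$

Thus $\mathbf r$ is feasible. By (1) and Lemma 4.3, its value satisfies

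$$f(\mathbf r)\ge\frac A{NK}\,q(\mathbf r)\ge\Big(1-\frac1K\Big)\Big(f(\mathbf r')-\frac AK\Big)\ge\Big(1-\frac3K\Big)\mathrm{OPT}.$$

*Running time.* Each entry stores its totals, including the exact values of $P$, $F$, and $f$, together with pointers to the entries from which it was formed. Creating an entry or testing its feasibility then takes $O(1)$ operations. Step 1 and the prefix sums $f_n$ take $\widetilde O(m)$ time.

In step 2, the tables before and after mode $n$ have $O(K^3I_n)$ entries, and each entry has at most $K$ extensions. Summing over $n$ and $B$ gives $O(mK^4\log K)$.

In step 3, $w(R)$ is the least integer $j$ with $2^j\ge R^Q$. All weights can be computed by repeated squaring and one increasing scan, in $O(m\log Q+Q\mu)$ operations. Every partial shape has $q\le N^2K$ and $w\le NQ\mu$. The number of cells is therefore

$$O\big(Kh\log(NK)\cdot Qh\log(NQ\mu)\big)=\widetilde O(K^3).$$

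A cell is located by binary search in precomputed powers of $\alpha$ and $\beta$. The leaves take $\widetilde O(m+NK^3)$ time, and each of the $N-1$ merges takes $\widetilde O(K^6)$ time. ∎

## 5 Tree tensor network decompositions

We now allow many cores, connected along a tree.

**Definition 5.1** (Tree tensor network packing). Take a rooted tree with node set $V$, leaves $[N]$, and an internal root $\rho$. Let $V^\circ=V\setminus\{\rho\}$, and let $C_v$ be the set of children of $v$. Let $I_v$ be the product of the dimensions at the leaves of the subtree at $v$. Each $v\in V^\circ$ has a non-increasing sequence $\mathbf a^{(v)}\in\mathbb Q_{\ge0}^{I_v}$ with prefix sums $f_v$.

A shape assigns a rank $R_v\in[I_v]$ to the edge above each $v\in V^\circ$. With $R_\rho=1$ and $\Pi_v=\prod_{u\in C_v}R_u$, its cost is

$$\operatorname{cost}(\mathbf r)=\sum_{v\text{ leaf}}I_vR_v+\sum_{v\text{ internal}}R_v\Pi_v .$$

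Given $c\ge\operatorname{cost}(\mathbf 1)$, the task is to maximize $f(\mathbf r)=\sum_{v\in V^\circ}f_v(R_v)$ subject to $\operatorname{cost}(\mathbf r)\le c$.

This cost is the parameter count in Ghadiri et al. (2023, Theorem 5.4), and a star gives Tucker packing. The tail objective and the two encodings are defined as before.

**Theorem 5.2.** *For explicit instances on arbitrary trees, both maximizing $f$ and minimizing $\operatorname{tail}$ admit an FPTAS.*

Only the root can have a cost that is superpolynomial in the explicit input length. Appendix B.1 uses this fact to reduce the theorem to Lemma 4.1.

Since $I_v$ can be exponential in $N$, the compact encoding is especially relevant for trees. In that encoding, many nodes can have exponentially large costs. We show that removing a *single* unit of rank pays for rounding at all nodes of large excess.

Let $d_v$ be the number of listed entries of $\mathbf a^{(v)}$, and let $d=\sum_{v\in V^\circ}d_v$. We may restrict to $R_v\le d_v$. Then the ranks, the numbers of children, and the number of internal nodes are all at most $d$. For compact instances, set

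$$K=\lceil2/\varepsilon\rceil,\qquad\gamma=1+\frac1{2d^3},\qquad s_v(\mathbf r)=\sum_{u\in C_v}(R_u-1),\qquad j_v(\mathbf r)=\sum_{u\in C_v}\lceil\log_\gamma R_u\rceil .$$

These satisfy

$$\Pi_v\le\gamma^{j_v}\le\gamma^d\,\Pi_v\le(1+d^{-2})\,\Pi_v. \tag{3}$$

Call $(\mathbf r,H)$ *admissible* if $H$ is a set of internal nodes containing every $v$ with $s_v(\mathbf r)\ge K$. Its *charge* is the cost of $\mathbf r$ with $\Pi_v$ replaced by $\gamma^{j_v}$ for each $v\in H$. By (3), the charge is at least the cost.

**Lemma 5.3.** *For every shape $\mathbf r$, there is an admissible pair $(\mathbf r',H)$ with $\mathbf r'\le\mathbf r$ and $f(\mathbf r')\ge(1-1/K)f(\mathbf r)$ whose charge is at most $\operatorname{cost}(\mathbf r)$.*

*Proof.* Let $H=\{v\text{ internal}:s_v(\mathbf r)\ge K\}$. If $H$ is empty, take $\mathbf r'=\mathbf r$. Otherwise, choose $z\in H$ with the largest cost $Z=R_z\Pi_z$. Among the children $u$ of $z$ with $R_u\ge2$, choose one that minimizes $a^{(u)}_{R_u}$. Decrease its rank by one to obtain $\mathbf r'$. No $s_v$ increases, so $(\mathbf r',H)$ is admissible.

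There are at least $K$ entries $a_i^{(u')}$ with $u'\in C_z$ and $2\le i\le R_{u'}$, and each is at least the removed entry. The loss is therefore at most $f(\mathbf r)/K$.

No node becomes more expensive, and the cost of $z$ falls by $Z/R_u\ge Z/d$. By (3), rounding at the nodes of $H$ adds at most $|H|Z/d^2\le Z/d$. ∎

**Theorem 5.4.** *For compact instances on arbitrary trees, a feasible shape of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

$$2^{O\left(\sqrt{K/\log K}\right)}\cdot\operatorname{poly}(|\mathcal I|),\qquad K=\lceil2/\varepsilon\rceil.$$

*In particular, this holds for compact Tucker packing.*

The algorithm, given in Appendix B.2, is a dynamic program over admissible pairs. Its exponential factor counts the possible products at a node of excess below $K$.

## A Missing analysis from Section 3

We reduce from 3-SAT with $M\ge2$ clauses. Under ETH, this problem has no $2^{o(M)}$-time algorithm (Impagliazzo et al., 2001). Symbols introduced in this appendix are local to it.

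### A.1 Encoding satisfiability as a product

**Lemma A.1.** *In polynomial time, one can construct $t\le5M$ pairs of positive integers $l_n<u_n$ and an integer $T\ge2$ with*

$$U:=\sum_{n=1}^t u_n=O(M^3\log^2M)\qquad\text{and}\qquad\log T=O(M\log M),$$

*such that the formula is satisfiable if and only if some choice of $R_n\in\{l_n,u_n\}$ has $\prod_{n=1}^tR_n=T$.*

*Proof.* Give each clause $C$ a prime $p_C$. Number the occurrences of each variable $x$ cyclically, and give occurrence $j$ a prime $z_{x,j}$. Choose all of these to be distinct and among the first $4M$ primes, so that each is $O(M\log M)$.

For occurrence $j$ of $x$, in clause $C$, create a pair with a *true* member and a *false* member. If the occurrence is positive, these are $z_{x,j}p_C$ and $z_{x,j+1}$, respectively. If it is negative, they are $z_{x,j}$ and $z_{x,j+1}p_C$. For each clause, also create two copies of the pair $\{1,p_C\}$. Set

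$$T=\prod_{x,j}z_{x,j}\cdot\prod_Cp_C^3 .$$

The two members of each pair are distinct and are $O(M^2\log^2M)$. The size bounds follow.

If occurrence $j$ chooses false and occurrence $j+1$ chooses true, then $z_{x,j+1}^2$ divides the product. So in a choice with product $T$, all occurrences of each variable agree. Conversely, when they agree, each $z_{x,j}$ appears exactly once.

For such a consistent choice, the exponent of $p_C$ is the number of true literals in $C$ plus a freely chosen element of $\{0,1,2\}$. It can be made equal to three exactly when $C$ is satisfied. ∎

Call a choice as in Lemma A.1 a *solution*. Let $\mathcal B=\prod_{n=1}^t\{l_n,l_n+1,\dots,u_n\}$. One inequality distinguishes the solutions from all other points of this box.

**Lemma A.2.** *Let $D=2^b$ be the least power of two with $D\ge30TU^3$. In polynomial time, one can compute integers $k_1,\dots,k_t\in[0,2DT]$ and $\tau$ such that $\mathbf r\in\mathcal B$ is a solution if and only if*

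$$D\prod_{n=1}^tR_n-\sum_{n=1}^tk_nR_n\le\tau. \tag{4}$$

*Proof.* Let $\lambda_n$ be the affine function that agrees with $\ln$ at $l_n$ and $u_n$. Its slope $\theta_n$ lies in $(0,1]$. For $\mathbf r\in\mathcal B$, put $x=P(\mathbf r)/T$ and

$$\Phi(\mathbf r)=(x-1-\ln x)+\sum_{n=1}^t\big(\ln R_n-\lambda_n(R_n)\big).$$

Each bracket is nonnegative by concavity of $\ln$, and all of them vanish at a solution. If $\mathbf r$ is not a solution, then one of two cases holds.

- $P(\mathbf r)\ne T$. Then $|x-1|\ge1/T$. The first bracket is convex with its minimum at $x=1$. By Taylor expansion, its values at $1\pm1/T$ are at least $\frac1{2T^2}-\frac1{3T^3}\ge\frac1{6T^2}$.
- $l_n<R_n<u_n$ for some $n$. Averaging $\lambda_n$ at $R_n\pm1$ gives $\lambda_n(R_n)\le\frac12\ln(R_n^2-1)$. The corresponding bracket is therefore at least $-\frac12\ln(1-R_n^{-2})\ge\frac1{2U^2}$.

In both cases, $DT\Phi(\mathbf r)\ge D/(6TU^2)\ge5U$.

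The terms $\ln R_n$ cancel in $\Phi$, so

$$DT\Phi(\mathbf r)=DP(\mathbf r)-\sum_nDT\theta_nR_n-\kappa,\qquad\text{where }\ \kappa=DT\Big(1-\ln T+\sum_n\lambda_n(0)\Big).$$

Compute nonnegative integers $k_n$ within distance one of $DT\theta_n$, and an integer $k_0$ within distance one of $\kappa$. This requires only polynomially many bits of each logarithm, and gives $k_n\le DT+1\le2DT$.

The left side of (4) differs from $k_0+DT\Phi(\mathbf r)$ by at most $U+1$. It is thus at most $k_0+U+1$ at a solution, and at least $k_0+4U-1>k_0+U+1$ elsewhere in $\mathcal B$. Take $\tau=k_0+U+1$. ∎

Both reductions below add $b=O(M\log M)$ *padding modes* $n=t+1,\dots,t+b$, with $l_n=u_n=2$ and $k_n=0$. Call a shape *regular* if $l_n\le R_n\le u_n$ for all $n\in[t+b]$. The core size of a regular shape is $D\prod_{n\le t}R_n$.

### A.2 Proof of Theorem 3.3

Let $W=2DTU+1$. For $n\in[t+b]$, set $I_n=u_n$ and

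$$a_i^{(n)}=\begin{cases}W&\text{if }i\le l_n,\\ k_n&\text{if }l_n<i\le u_n.\end{cases}$$

These sequences are non-increasing and have total length $U+2b$, so the explicit instance has polynomial size. Set $c=DT+D-1$.

The factor matrices always cost at most $U^2+4b$, which is less than $D$ because $D=2^b\ge30TU^3\ge480$. Hence the all-ones shape is feasible, and a regular shape is feasible exactly when $\prod_{n\le t}R_n\le T$.

We claim that a solution exists if and only if

$$\mathrm{OPT}\ge W\sum_{n\le t+b}l_n+\max\Big\{0,\ DT-\tau-\sum_{n\le t}k_nl_n\Big\}. \tag{5}$$

The value of a regular shape is $W\sum_{n\le t+b}l_n+\sum_{n\le t}k_n(R_n-l_n)$. A solution, extended by rank two in the padding modes, is feasible. By (4) it has $\sum_nk_nR_n\ge DT-\tau$, so it attains the bound in (5).

Conversely, suppose a feasible shape attains this bound. The entries other than $W$ sum to less than $W$, so the shape collects every entry equal to $W$. It is therefore regular. Feasibility gives $\prod_{n\le t}R_n\le T$, and the bound gives $\sum_nk_nR_n\ge DT-\tau$. Together these imply (4), so its first $t$ ranks form a solution. ∎

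### A.3 Proof of Theorem 3.4

Let $G=|\tau|+2DT(U+2b+1)+1$. For $n\in[t+b]$, set $I_n=G-k_n\ge u_n$ and

$$a_i^{(n)}=\begin{cases}2&\text{if }i\le l_n,\\ 1&\text{if }l_n<i\le u_n,\\ 0&\text{if }i>u_n.\end{cases}$$

For each integer $S$ with $t\le S\le U$, form an instance with budget

$$c_S=G(S+2b)+\tau.$$

There are polynomially many instances, each of polynomial compact size. The all-ones shape is feasible in each, since it costs at most $1+G(t+b)\le c_S$.

Every feasible shape has $\sum_{n\le t+b}R_n\le S+2b$. Otherwise, its factor matrices alone would cost at least

$$(G-2DT)(S+2b+1)>G(S+2b)+|\tau|\ge c_S.$$

Moreover,

$$f_n(R)=\min(R,l_n)+\min(R,u_n)\le l_n+R,$$

with equality exactly when $l_n\le R\le u_n$. Every feasible shape therefore has value at most

$$V_S=\sum_{n\le t+b}l_n+S+2b,$$

with equality exactly when it is regular and $\sum_{n\le t}R_n=S$. A shape with these two properties costs

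$$D\prod_{n\le t}R_n+G(S+2b)-\sum_{n\le t}k_nR_n,$$

so it is feasible exactly when (4) holds. By Lemmas A.1 and A.2, the formula is satisfiable if and only if the instance with budget $c_S$ has optimum $V_S$ for some $S$.

All objective values are integers, and $V_S\le2U+4b=O(M^3\log^2M)$. Choose $\varepsilon$ with $1/\varepsilon=\Theta(M^3\log^2M)$ and $1/\varepsilon>2U+4b$. Then $(1-\varepsilon)V_S>V_S-1$, so a $(1-\varepsilon)$-approximation decides whether the optimum equals $V_S$.

An FPTAS would thus solve 3-SAT in polynomial time. Since $\varepsilon^{-1/3}/\log^{2/3}(1/\varepsilon)=\Theta(M)$, a scheme with the running time stated in the theorem would solve 3-SAT in time $2^{o(M)}$. ∎

## B Missing analysis from Section 5

### B.1 Proof of Theorem 5.2

Here let $m=\sum_{v\in V^\circ}I_v$, the number of listed entries. At an internal node, $\Pi_v\le\prod_{u\in C_v}I_u=I_v$. Hence each non-root node costs at most $I_v^2$, and together they cost at most $m^2$.

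For $v\in V^\circ$, $R\in[I_v]$, and an integer $0\le y\le m^2$, consider the rank assignments to the subtree at $v$ that have $R_v=R$ and total node cost $y$. Let $E_v(R,y)$ be the largest value of $\sum_uf_u(R_u)$ over these assignments, where $u$ ranges over the subtree, including $v$. Put $E_v(R,y)=-\infty$ if there is no such assignment.

At a leaf, the finite entries are $E_v(R,I_vR)=f_v(R)$. At an internal node $v\neq\rho$, process the children in order. For each pair $(\Pi,y)$, keep the largest total value among choices for the processed children with rank product $\Pi$ and total subtree cost $y$. There are at most $m(m^2+1)$ such pairs. Each final pair and each $R$ give a candidate for $E_v(R,y+R\Pi)$, namely the stored value plus $f_v(R)$. The child subtrees interact only through $\Pi$, so this computes every table exactly in polynomial time.

Now apply Lemma 4.1 with one list for each child $v$ of the root. Its options are $(R,y,E_v(R,y))$, over all finite entries. This gives the FPTAS for $f$.

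For the tail, replace the third coordinate by the sum of all listed entries in the subtree minus $E_v(R,y)$. This is the exact least tail in that subtree for the given $R$ and $y$. The minimization part of Lemma 4.1 completes the proof. ∎

### B.2 Proof of Theorem 5.4

**Counting products.** The prime factors of an integer $R\ge2$, counted with multiplicity, sum to at most $R\le2(R-1)$. So a product of ranks with total excess below $K$ determines a partition into primes of an integer below $2K$. Distinct products give distinct partitions. Hardy and Ramanujan (1917) proved that the number of partitions of $n$ into primes is

$$\exp\Big(\big(2\pi/\sqrt3+o(1)\big)\sqrt{n/\ln n}\Big).$$

There are therefore $2^{O(\sqrt{K/\log K})}$ such products.

**Rounding profits.** Let $U_v\le d_v$ be the largest feasible rank at $v$ when all other ranks are one. Every feasible shape has $R_v\le U_v$, so we consider only these ranks. Let $A=\max_vf_v(U_v)\le\mathrm{OPT}$. If $A=0$, return the all-ones shape. Otherwise, set

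$$q_v(R)=\lfloor dKf_v(R)/A\rfloor\quad\text{for }v\in V^\circ,\qquad q_\rho(1)=0.$$

The total rounded profit $q(\mathbf r)$ is at most $d^2K$, and

$$f(\mathbf r)-\frac AK\le\frac A{dK}\,q(\mathbf r)\le f(\mathbf r). \tag{6}$$

**Algorithm.** Let $D_v(R,q)$ be the least charge of an admissible pair on the subtree at $v$, given that $R_v=R$ and that the rounded profit of the subtree is $q$. Put $D_v(R,q)=\infty$ if there is no such pair. At a leaf, the finite entries are $D_v(R,q_v(R))=I_vR$.

At an internal node, run two scans over the children. Each scan chooses one entry of $D_u$ for each child $u$, and keeps the least sum of the chosen entries for each reachable key.

- The scan for $v\notin H$ has keys $(s,\Pi,q)$. These record the excess, rank product, and rounded profit accumulated so far. Keys with $s\ge K$ are discarded.
- The scan for $v\in H$ has keys $(j,q)$, where $j$ is the accumulated sum of $\lceil\log_\gamma R_u\rceil$. Here $j=O(d^4\log(2d))$.

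For each rank $R$ and each final key, add $R\Pi$ or $R\gamma^j$, respectively, to the stored sum. This gives a candidate for $D_v(R,q+q_v(R))$, and we keep the least candidate. At the root, only $R=1$ is used.

Both admissibility at $v$ and the charge of $v$ depend only on $R$ and the key. By induction, the tables are therefore correct. Return a shape attaining the largest $q$ with $D_\rho(1,q)\le c$.

**Analysis.** Apply Lemma 5.3 to an optimal shape. It gives an admissible pair $(\mathbf r',H)$ of charge at most $c$ with $f(\mathbf r')\ge(1-1/K)\mathrm{OPT}$. The algorithm thus returns a shape $\mathbf r$ with $q(\mathbf r)\ge q(\mathbf r')$. This shape is feasible, since its cost is at most its charge. By (6),

$$f(\mathbf r)\ge f(\mathbf r')-A/K\ge(1-2/K)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

Every key coordinate other than $\Pi$ takes $\operatorname{poly}(d,K)$ values, and all charges are rationals of polynomial bit length. The bound on the number of products gives the stated running time. ∎
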